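\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}
\title{The Order of Interaction in Sparse Unsupervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable selection, density estimation and clustering for a mixture of $K$ Gaussians in $\R^d$ with an unknown common diagonal covariance matrix, when $K$ grows with the sample size $n$. We determine how many variables must be examined jointly. If $K=(\ln n)^a$, where $a>1$ is not an integer, the answer is $\lceil a\rceil$. In the sparse high-dimensional regime, our procedure selects the variables and estimates the density in time $d^{\lceil a\rceil+o(1)}$, and every statistical query algorithm needs $d^{\lceil a\rceil-o(1)}$ queries. Without sparsity, the procedure runs in polynomial time when $K$ is polylogarithmic in $d$, and no statistical query algorithm is polynomial beyond this range. These results assume no separation and no bounds on the proportions, means or variances.
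\end{abstract}

\section{Introduction}

We observe i.i.d.\ vectors $X_1,\dots,X_n$ in $\R^d$, written $X_i=(X_i^1,\dots,X_i^d)$, from a population of $K$ groups that differ only through a set $S$ of variables. The groups and the set $S$ are unknown, and $d$ may be far larger than $n$. A standard model for this situation is the Gaussian mixture with a common diagonal covariance matrix. It underlies penalized model-based clustering \cite{PS} and marginal screening \cite{JW}, and it is the shape called $LB$ in the work of Ga\"iffas and Michel \cite{GM}.

Ga\"iffas and Michel prove an oracle inequality for a generalized posterior on $(K,S)$. They explore this posterior with a Markov chain that adds or removes one variable at a time, and they report fast convergence in simulations. Stepwise selection \cite{RD} and marginal screening also rest on the hope that relevant variables can be found a few at a time. We ask when this hope is justified, and what the whole problem costs when $K$ is allowed to grow.

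Earlier work falls into two groups. The statistical theory of sparse mixtures mostly treats two clusters, or a fixed number of them \cite{ASW,VA,JW}. The algorithmic theory lets $K$ grow, and its conclusions depend on the covariance matrices. With identity covariance, the density can be estimated to accuracy $\varepsilon$ in time $\mathrm{poly}(d)(K/\varepsilon)^{O(\ln^2K)}$ \cite{DK}. A recent preprint obtains polynomial time, also for one unknown spherical variance \cite{DD}. With arbitrary covariances, statistical query algorithms need $d^{\Omega(K)}$ queries or exceedingly precise ones \cite{DKS}. For diagonal covariances and bounded parameters, the algorithm of \cite{FOS} is polynomial only for fixed $K$. For mixtures of binary product distributions there is a statistical query lower bound $d^{\Omega(\ln K)}$, so that no unbounded $K$ is tractable; see \cite{CM}. We know of no earlier polynomial-time algorithm for an unknown common diagonal covariance with unbounded $K$.

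We make two contributions. First, we prove that blocks of $h$ variables suffice as long as $K$ is somewhat smaller than $(\ln n)^h$. Such blocks reveal all but $h-1$ of the variables that matter, and they determine all but $O(h)$ of the variances. This reduces the problem to the case of identity covariance. Second, we prove that blocks of $h$ variables do not suffice once $K$ exceeds a constant multiple of $(\ln n)^h$. The exponent of $d$ therefore climbs a staircase, with one step at each integer power of $\ln n$.

Several ingredients are borrowed. Our variance test is a multivariate Fourier version of Lindsay's use of moment matrices to estimate a common variance on the line \cite{Lin}. The tests are combined in the manner of iterative compression \cite{RSV}, and the dimension is reduced as in \cite{VW}. The lower bounds combine hidden parities \cite{BFJ}, moment matching \cite{DKS,WY} and the small sample spaces of \cite{KM}.

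\section{The procedure}

\subsection{Constrained Gaussian mixture models}

Let $\cG(K,s)$ be the set of densities
\[
f=\sum_{k=1}^Kp_k\,N\big(\mu_k,\diag(\sigma_1^2,\dots,\sigma_d^2)\big)
\]
for which there is a set $S$, with $|S|\le s$, such that $\mu_{kj}=0$ and $\sigma_j=1$ for all $k$ and all $j\notin S$. The proportions $p_k\ge0$, the other means and the other variances are arbitrary. Taking $s=d$ removes the sparsity assumption. We put $\ell_j=\ln\sigma_j^2$.

We write $\phi$ for the standard Gaussian density in any dimension, $f_A$ for the marginal of $f$ on a set $A$ of variables, and $\TV(f,g)=\frac12\int|f-g|$. The Markov kernel $R_A$ replaces the variables in $A$ by fresh noise, so that $R_Af=f_{A^c}\otimes\phi$. The \emph{relevance} of variable $j$ is $\TV(f,R_jf)$. It vanishes outside $S$.

Throughout, $K,d\ge2$, $1\le s\le d$, $0<\varepsilon<1/2$, and $C$ is an absolute constant that may change from line to line. Operations are counted in the real-number model, with elementary functions, spectral decompositions and Gaussian draws available. For a block size $h\ge2$, define
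\begin{equation}\label{eq:N}
N_h=s\,\exp\big(K^{1/h}\ln^4(K/\varepsilon)\big).
\end{equation}
Since $K^{1/h}<2$ when $h>\log_2K$, it is enough to prove the upper bounds for $h\le1+\log_2K$, and the procedure assumes this. With a large absolute constant $C_0$, its tuning parameters are
\begin{gather*}
m=\lfloor K^{1/h}\rfloor+1,\qquad \delta=\frac{\varepsilon}{5120h},\qquad \eta=e^{-C_0\ln^3(K/\varepsilon)},\\
\beta=\frac{\eta}{1+\lceil\log_2s\rceil},\qquad \tau=\Big(\frac{\beta}{32m^4}\Big)^{mh},\qquad \theta=\frac{\tau}{8hs(2m)^h}.
\end{gather*}
Note that $m^h>K$ and $mh\le CK^{1/h}\ln K$. The inequality $x^{mh}\le(mh)!\,e^x$, used with $x=1+\lceil\log_2s\rceil$, then gives
\begin{equation}\label{eq:theta}
1/\theta\le N_h^C .
\end{equation}

\subsection{Testing a block of variances}\label{sec:test}

Let $\chi(\xi)=\E e^{\mathrm i\langle\xi,X\rangle}$ be the characteristic function of $f$, and let $\hat\chi$ be its empirical version. Consider a set $T$ of $h$ variables and a guess $y\in\R^T$ for their log-variances. We define a Hermitian matrix indexed by $\omega,\omega'\in\{0,\frac1m,\dots,\frac{m-1}m\}^T$:
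\[
A_T(y)_{\omega,\omega'}=e^{|\omega-\omega'|^2/2}\,\chi(\xi),\qquad
\xi_j=\begin{cases}e^{-y_j/2}(\omega_j-\omega_j')&\text{if }j\in T,\\0&\text{otherwise.}\end{cases}
\]
Replacing $\chi$ by $\hat\chi$ gives $\hat A_T(y)$. The pair $(T,y)$ is \emph{accepted} if $\lambda_{\min}(\hat A_T(y))\ge-\tau/2$, and \emph{rejected} otherwise. We shall see that $(T,y)$ is accepted when no guess is too large, and rejected when all $h$ guesses are too large. In mixed cases the test may give either answer.

\subsection{Main steps}\label{sec:steps}

Each step uses its own subsample. Let $\Xi$ be the set of vectors with at most $h$ nonzero entries, all of them in $\frac1m\mathbb Z\cap[-1,1]$. Let $\xi^{(j)}$ denote $\xi$ with its $j$th entry set to zero.
\begin{enumerate}
\item \emph{Screening.} Put $j$ in $S_0$ if $|\hat\chi(\xi)-e^{-\xi_j^2/2}\hat\chi(\xi^{(j)})|>2\theta$ for some $\xi\in\Xi$, or if the empirical mean of $e^{-(X^j)^2/2}$ differs from $2^{-1/2}$ by more than $\theta$. Abort if $|S_0|>s$.
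\item \emph{Grids.} Take $K+1$ observations. Let $\Gamma_j$ consist of the points of $\beta\mathbb Z$ that lie within $2\ln(1000s)$ of $\ln\big((X_i^j-X_{i'}^j)^2\big)$ for some $i<i'$.
\item \emph{Variances.} Combine the block tests into a vector $\hat y\in\prod_{j\in S_0}\Gamma_j$, as in Section~\ref{sec:combine}.
\item \emph{Fitting.} Enumerate the sets $H\subset S_0^c$ with $|H|\le h-1$, and the vectors $y\in\prod_{j\in S_0\cup H}\Gamma_j$ that differ from $\hat y$ in at most $2h-2$ coordinates of $S_0$. For each pair $(H,y)$, divide variable $j\in S_0\cup H$ by $e^{y_j/2}$ and fit a density to these variables as in Section~\ref{sec:fit}. Undo the scaling and model the other variables by $\phi$. This gives a \emph{candidate}.
\item \emph{Selection.} Choose one candidate and prune its set $H$, as in Section~\ref{sec:post}. This gives $\hat S$ and $\hat f$.
\end{enumerate}

\section{Main results}

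The first theorem says that cluster structure always leaves a trace on some block of $h$ variables.

\begin{Theorem}\label{thm:marg}
Let $h\ge2$ and let $f\in\cG(K,s)$ satisfy $\TV(f,\phi)\ge\varepsilon$. Then there is a set $T$ with $|T|\le h$ and $\TV(f_T,\phi)\ge N_h^{-C}$.
\end{Theorem}

The second theorem says that this trace is enough to solve the whole problem.

\begin{Theorem}\label{thm:upper}
Let $h\ge2$ and $f\in\cG(K,s)$. Given $K,s,h,\varepsilon$, the procedure uses at most
\[
N_h^C\ln d\ \text{ observations}\qquad\text{and}\qquad d^{\,h}\,s^{Ch}N_h^C\ln d\ \text{ operations.}
\]
\begin{enumerate}
\item[(a)] With probability at least $0.9$, it returns a set $\hat S$ and a finite Gaussian mixture $\hat f=\hat f_{\hat S}\otimes\phi$ such that
\[
\TV(f,\hat f)\le\varepsilon\qquad\text{and}\qquad\{j:\TV(f,R_jf)>2\varepsilon\}\subset\hat S\subset S .
\]
\item[(b)] Suppose also that $\sum_j(\mu_{kj}-\mu_{k'j})^2/\sigma_j^2\ge C\ln(K/\varepsilon)$ for any two components of positive proportion. Then a variant with the same bounds returns, with probability at least $0.9$, a clustering rule whose error probability is at most $\varepsilon$, up to a permutation of the labels.
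\end{enumerate}
\end{Theorem}

Both theorems are proved in Section~\ref{sec:upper}. Here $K$ is only an upper bound on the number of clusters. In case (b), if the positive proportions all exceed $4\varepsilon$, the true number is the number of estimated clusters with probability above $2\varepsilon$.

For the converse we use statistical queries \cite{Kea}. An algorithm of tolerance $t$ adaptively submits functions $q:\R^d\to[-1,1]$ and receives $\E q(X)$ up to an adversarial error $t$. The value $t=n^{-1/2}$ models averages over $n$ observations. The algorithm \emph{detects} a family of densities if it decides, correctly with probability at least $2/3$, whether the data follow $\phi$ or a member of the family.

\begin{Theorem}\label{thm:lower}
Let $2\le h\le d$, $0<t\le1/2$ and $K\ge(Ch^2\ln(h/t))^{h-1}$. For each set $T$ of $h$ variables there is a density $f^T\in\cG(K,h)$, with active set $T$ and with all variables of mean $0$ and variance $1$, such that:
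\begin{enumerate}
\item[(a)] $\TV(f^T,\phi)\ge2/5$, and each variable in $T$ has relevance at least $2/5$;
\item[(b)] $\TV(f^T_A,\phi)\le t$ for every set $A$ that does not contain $T$;
\item[(c)] detecting the family $(f^T)$ with tolerance $t$ requires at least $t^2\binom dh/(12K)$ queries.
\end{enumerate}
\end{Theorem}

The proof is in Section~\ref{sec:lower}. By (a), variable selection and density estimation with $\varepsilon<1/5$ are each at least as hard as detection. By (b), a search over supports sees essentially pure noise until it proposes all of $T$. Applied with $h+1$ in place of $h$, part (b) also shows that the power $K^{1/h}$ in Theorem~\ref{thm:marg} cannot be lowered. The upper and lower bounds combine as follows.

\begin{Corollary}\label{cor}
Fix $\varepsilon<1/5$ and consider the task of Theorem~\ref{thm:upper}(a), as $d\to\infty$.
\begin{enumerate}
\item[(i)] Let $a>1$ be a fixed non-integer. Assume $(\ln d)^2\le n=d^{o(1)}$, $\lceil a\rceil\le s=n^{o(1)}$ and $K=(\ln n)^{a+o(1)}$. Then $n$ observations and $d^{\lceil a\rceil+o(1)}$ operations suffice. For every fixed $b>0$, an algorithm of tolerance $n^{-b}$ needs $d^{\lceil a\rceil-o(1)}$ queries.
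\item[(ii)] Let $s=d$ and $\ln K\le(\ln d)^{1/5}$. Then $d^{\,O(1+\ln K/\ln\ln d)}$ observations and operations suffice. If $h=\lfloor\ln K/(4\ln\ln d)\rfloor\ge2$, an algorithm of tolerance $d^{-h/8}$ needs $d^{h/2}$ queries.
\end{enumerate}
\end{Corollary}

\begin{proof}
For (i), take $h=\lceil a\rceil$. Since $a<h$, we have $N_h=n^{o(1)}$. Since $a>h-1$, Theorem~\ref{thm:lower} applies with $t=n^{-b}$. For the upper bound in (ii), the block size $\max(2,\lceil5\ln K/\ln\ln d\rceil)$ makes \eqref{eq:N} polynomial in $d$. For the lower bound, $t=d^{-h/8}$ gives $Ch^2\ln(h/t)\le(\ln d)^4$, and we use $\binom dh\ge(d/h)^h$.
\end{proof}

In particular, a polylogarithmic number of clusters can be handled in polynomial time. Since the classes $\cG(K,d)$ increase with $K$, no faster growth can be handled with polynomially many queries of inverse polynomial tolerance.

The staircase depends on the variances being shared by the clusters, as the last theorem shows.

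\begin{Theorem}\label{thm:free}
Let $2\le h\le d$, $0<t\le1/2$ and $K\ge C2^h(h+\ln(1/t))$. Allow each component its own diagonal covariance matrix. Then there is a family of $K$-component mixtures with $h$ active variables, at distance at least $6^{-h}/4$ from $\phi$, whose detection with tolerance $t$ requires at least $t^2\binom dh/12$ queries.
\end{Theorem}

For instance, let $K$ and $1/\varepsilon$ both be of order $(\ln d)^2$. Shared variances can then be learned in polynomial time. Free variances cost $d^{\Omega(\ln\ln d)}$, as one sees by taking $h=\lfloor\frac12\log_2\ln d\rfloor$ and $t=d^{-h/8}$.

These results have limits. The estimator $\hat f$ may have more than $K$ components and a non-diagonal covariance. The model is assumed to be well specified, whereas \cite{GM} allows misspecification. The mixtures $f^T$ have overlapping components, some of very small proportion, so we claim no lower bound for separated or equally weighted clusters. The exact exponent in Corollary~\ref{cor}(i) compares a running time with a number of queries, and fast matrix multiplication might lower it for other algorithms, as it does for parities \cite{Val}. For general algorithms, Section~\ref{sec:parity} gives a reduction from sparse parities with noise.

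\section{Implementation}

We use two published algorithms.

\medskip\noindent\textbf{Identity covariance} (Diakonikolas and Kane \cite{DK}). Consider any mixture of at most $K$ Gaussians with identity covariance in $\R^p$. With $\mathrm{poly}(p)(K/\delta)^{O(\ln^2K)}$ observations and operations, one can compute a finite mixture of Gaussians with identity covariance that is within $\delta$ of it in total variation, with probability at least $0.99$.

\medskip\noindent\textbf{Tournament} (Daskalakis and Kamath \cite{DaK}). Consider $M$ densities that can be sampled and evaluated, one of which is within $\delta$ of $f$. With $O(\delta^{-2}\ln M)$ observations and $O(\delta^{-2}M\ln M)$ draws, evaluations and other operations, one can select a density within $512\delta$ of $f$, with probability at least $0.99$.

\subsection{Combining the tests}\label{sec:combine}

Let $A\subset S_0$ and $r>0$. Call $y\in\prod_{j\in A}\Gamma_j$ \emph{$r$-consistent} if, for every $T\subset A$ with $|T|=h$, the pair $(T,y_T-r)$ is accepted and the pair $(T,y_T+r+\beta)$ is rejected. Scalars are added to every coordinate.

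We work upwards in a binary tree. At level $0$, the nodes are the singletons of $S_0$, and each receives an arbitrary grid value. At level $i=1,\dots,\lceil\log_2s\rceil$, we merge the nodes in pairs and concatenate their vectors; an unpaired node is merged with the empty set. We then search for an $i\beta$-consistent vector that differs from the concatenation in at most $4h-4$ coordinates, and keep the first one found. If there is none, we abort. The vector at the root is $\hat y$.

\subsection{Fitting the rescaled variables}\label{sec:fit}

Let $p$ be the number of rescaled variables. If $p\le K$, put $V=\R^p$. Otherwise, compute the uncentered second moment matrix $\hat\Sigma$ of $n'=\lceil Cp^2/\eta^2\rceil$ observations, and let $V$ be spanned by its $K$ leading eigenvectors. Write $\Pi$ and $\Pi^\perp$ for the projections on $V$ and $V^\perp$, and $\hat\Sigma_\perp$ for the compression of $\hat\Sigma$ to $V^\perp$.

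Project fresh observations on $V$ and run the algorithm of \cite{DK} with accuracy $\delta$. If it returns a mixture $\hat g$ within its time bound, the fit is $\hat g\otimes N(0,\hat\Sigma_\perp)$. Otherwise the pair $(H,y)$ is discarded.

\subsection{Post-treatment of the candidates}\label{sec:post}

Run the tournament with accuracy $2\delta$. Let $\tilde f$ be the winner, let $\tilde H$ be its set $H$, and put $\delta'=1024\delta$. For $j\in\tilde H$, estimate
\[
\TV(\tilde f,R_j\tilde f)=\E_{\tilde f}\big(1-R_j\tilde f/\tilde f\big)_+
\]
to within $\delta'$ by simulation. Both densities are explicit Gaussian mixtures. Let $D$ be the set of $j\in\tilde H$ whose estimate is at most $3\delta'$. The output is $\hat S=S_0\cup(\tilde H\setminus D)$ and $\hat f=R_D\tilde f$.

\section{Proofs of Theorems~\ref{thm:marg} and~\ref{thm:upper}}\label{sec:upper}

\subsection{Some preliminary tools}

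We use the following consequence of Pinsker's inequality. If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/2,2]$, then
\begin{equation}\label{eq:gauss}
\TV\big(N(\mu,\Sigma),N(\mu',\Sigma')\big)\le C\big(|\mu-\mu'|+\|\Sigma-\Sigma'\|_F\big).
\end{equation}
The first lemma is the source of the power $K^{1/h}$. A law with $K$ atoms cannot imitate Gaussian noise in $h$ directions at once, because such noise would give full rank to a matrix of size $m^h>K$.

\begin{Lemma}\label{lem:rank}
Let $|T|=h$. If $y_j\le\ell_j$ for all $j\in T$, then $A_T(y)\succeq0$. If $y_j\ge\ell_j+\beta$ for all $j\in T$, then $\lambda_{\min}(A_T(y))<-\tau$.
\end{Lemma}

\begin{proof}
Put $A=A_T(y)$ and $u_j=1-e^{\ell_j-y_j}$. Then
\[
A_{\omega,\omega'}=B_{\omega,\omega'}\exp\Big(\frac12\sum_{j\in T}u_j(\omega_j-\omega'_j)^2\Big),\qquad
B_{\omega,\omega'}=\sum_kp_k\exp\Big(\mathrm i\sum_{j\in T}(\omega_j-\omega_j')e^{-y_j/2}\mu_{kj}\Big).
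\]
The matrix $B$ is positive semidefinite and has rank at most $K$. If all $u_j\le0$, then $A$ is the entrywise product of $B$ and a Gaussian kernel matrix. Schur's product theorem gives $A\succeq0$.

In the second case, $\beta/2\le u_j<1$. Writing $\circ$ for the entrywise product, we have $B=A\circ G$, where $G=\bigotimes_jG_j$ and $(G_j)_{a,b}=\exp(-u_j(a-b)^2/(2m^2))$ for $0\le a,b<m$. We claim that $G\succeq\tau I$.

Fix $j$ and write $u=u_j$. For $c\in\R^m$, let $P(z)=\sum_ac_az^a$. Then $c^\top G_jc=\E|P(e^{\mathrm iW})|^2$ with $W\sim N(0,u/m^2)$. For $x\in[0,1]$, the points $z_l=\exp(\mathrm i(l+x)\sqrt u/m^2)$, $0\le l<m$, are at mutual distance at least $\sqrt u/(2m^2)$. The coefficients of each Lagrange polynomial for these points therefore have $\ell_1$-norm at most $(4m^2/\sqrt u)^{m-1}$. Hence
\[
|c|^2\le m\,(16m^4/u)^{m-1}\sum_l|P(z_l)|^2 .
\]
Integrate over $x$. The arguments of the $z_l$ sweep the interval $[0,\sqrt u/m]$, on which the density of $W$ is at least $m/(5\sqrt u)$. We obtain
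\[
|c|^2\le5m^2(16m^4/u)^{m-1}\,c^\top G_jc\le(32m^4/\beta)^m\,c^\top G_jc .
\]
Taking the tensor product proves the claim.

Suppose now that $A+\tau I\succeq0$. Both $A$ and $G$ have unit diagonal, so Schur's theorem gives
\[
B=(A+\tau I)\circ(G-\tau I)+\tau^2I\succeq\tau^2I .
\]
This is impossible, since $B$ has size $m^h>K$.
\end{proof}

The second lemma shows that at most $h-1$ variables of any importance escape the screening.

\begin{Lemma}\label{lem:screen}
Put $\kappa=4h\theta$. Let $U$ be a set of variables such that $|\chi(\xi)-e^{-|\xi|^2/2}|\le\kappa$ for all $\xi\in\Xi$ supported in $U$, and $|\E e^{-(X^j)^2/2}-2^{-1/2}|\le\kappa$ for all $j\in U$. Then $H=\{j\in U:\ell_j\le-\beta\}$ is a subset of $S$ with at most $h-1$ elements, and
\begin{equation}\label{eq:screen}
\sum_kp_k\min\big(1,|(\mu_k)_{U\setminus H}|^2\big)\le CK\eta,\qquad\TV(f,R_{U\setminus H}f)\le C\sqrt{K\eta}.
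\end{equation}
\end{Lemma}

\begin{proof}
Clearly $H\subset S$. Suppose that $T\subset H$ has $h$ elements. The entries of $A_T(0)$ are within $e^{h/2}\kappa$ of $1$. Thus $A_T(0)$ is within $(2m)^h\kappa\le\tau$, in operator norm, of a positive semidefinite matrix. This contradicts Lemma~\ref{lem:rank}.

Let $J=(U\setminus H)\cap S$. Let $\mu$ be the random vector equal to $\mu_k$ with probability $p_k$. For $j\in J$, put $Z_j=e^{\mathrm i\mu^j}$. With $e_j$ the $j$th basis vector, $\chi(e_j)=e^{-\sigma_j^2/2}\E Z_j$ is within $\kappa$ of $e^{-1/2}$. Since $|\E Z_j|\le1$ and $j\notin H$, it follows that
\[
1-\beta\le\sigma_j^2\le1+C\kappa,\qquad\E Z_j=e^{(\sigma_j^2-1)/2}+O(\kappa).
\]
In the same way, the frequency $e_j-e_{j'}\in\Xi$ gives $\E Z_j\bar Z_{j'}=\E Z_j\,\E\bar Z_{j'}+O(\kappa)$ for $j\ne j'$.

The covariance matrix $\Lambda$ of $(Z_j)_{j\in J}$ thus has off-diagonal entries $O(\kappa)$, and
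\[
\Lambda_{jj}=1-e^{\sigma_j^2-1}+O(\kappa)\le\beta+C\kappa .
\]
As $s\kappa\le\eta$, we get $\|\Lambda\|_\op\le C\eta$. The rank of $\Lambda$ is at most $K$, so $\tr\Lambda\le CK\eta$. Moreover $|1-\sigma_j^2|\le2\Lambda_{jj}+C\kappa$, and therefore
\begin{equation}\label{eq:sum}
\sum_{j\in J}|1-\sigma_j^2|\le CK\eta .
\end{equation}
Next,
\[
\E e^{-(X^j)^2/2}=(1+\sigma_j^2)^{-1/2}\,\E\exp\big(-(\mu^j)^2/(2+2\sigma_j^2)\big),
\]
so the second hypothesis gives $\E\min(1,(\mu^j)^2)\le C(|1-\sigma_j^2|+\kappa)$. Summing over $J$ proves the first bound in \eqref{eq:screen}. The second follows by applying \eqref{eq:gauss} to the coordinates $J$ of each component, and using \eqref{eq:sum} and Jensen's inequality.
\end{proof}

\begin{Lemma}\label{lem:combine}
Assume that $|S_0|\le s$ and that each $\Gamma_j$, $j\in S_0$, has a point within $\beta$ of $\ell_j$. Assume also that $|\hat\chi-\chi|\le\theta$ at every frequency that Section~\ref{sec:combine} may use. Then Step~3 does not abort, and $|\hat y_j-\ell_j|\le\eta$ for all but at most $2h-2$ variables of $S_0$.
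\end{Lemma}

\begin{proof}
We have $\|\hat A_T(y)-A_T(y)\|_\op\le(2m)^h\theta<\tau/2$. By Lemma~\ref{lem:rank}, $(T,y)$ is accepted if $y\le\ell$ on $T$, and rejected if $y\ge\ell+\beta$ on $T$. This has two consequences.

First, a vector whose errors are all at most $r$ is $r$-consistent. Second, an $r$-consistent vector has at most $h-1$ coordinates with $y_j-r\ge\ell_j+\beta$, since $h$ of them would form a rejected pair $(T,y_T-r)$. Likewise, it has at most $h-1$ coordinates with $y_j+r+\beta\le\ell_j$. So at most $2h-2$ of its errors exceed $r+\beta$.

We show by induction that each vector of level $i$ has at most $2h-2$ errors exceeding $(i+1)\beta$. This is clear for singletons. At level $i\ge1$, the concatenation has at most $4h-4$ errors exceeding $i\beta$. Replacing these coordinates by the best grid points gives an $i\beta$-consistent vector, so the search succeeds. Whichever $i\beta$-consistent vector is kept has the required property. At the root, $(i+1)\beta=\eta$.
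\end{proof}

The last lemma shows that the precision $\eta$, which depends on neither $s$ nor $d$, is enough for the fit.

\begin{Lemma}\label{lem:fit}
Let the rescaled data have density $g=\sum_kp_kN(\nu_k,\Sigma)$, with $\|\Sigma-I\|_\op\le2\eta$. Put $g^0=\sum_kp_kN(\Pi\nu_k,I_V)$. With probability at least $0.97$, the following hold:
\begin{gather}
|\Pi^\perp\nu_k|^2\le28K\sqrt\eta\quad\text{whenever }p_k\ge\sqrt\eta,\label{eq:proj}\\
\TV(\hat g,g^0)\le\delta,\qquad\TV\big(g,\hat g\otimes N(0,\hat\Sigma_\perp)\big)\le\delta+CK\eta^{1/4}.\notag
\end{gather}
\end{Lemma}

\begin{proof}
Assume $p>K$; otherwise only the last paragraph is needed. Condition on the labels of the $n'$ observations. Write the data matrix as $Y=M+E$, where the rows of $M$ are the component means. Let $Q$ be the projection in $\R^{n'}$ on the span of the label indicators. It has rank at most $K$, and $QM=M$. Thus
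\[
\hat\Sigma=\Sigma'+B,\qquad\Sigma'=E^\top(I-Q)E/n',\qquad B=Y^\top QY/n' .
\]
The matrix $n'\Sigma'$ is Wishart with at least $n'-K$ degrees of freedom, so $\E\|\Sigma'-\Sigma\|_F^2\le Cp^2/n'$. Also $\E\|QE\|_F^2\le2Kp$. By the Markov and Chebyshev inequalities, the following hold with probability at least $0.99$: $\|\Sigma'-\Sigma\|_F\le\eta$, $\|QE\|_F^2\le n'\eta$, and each component with $p_k\ge\sqrt\eta$ is observed at least $n'\sqrt\eta/2$ times.

As $B$ has rank at most $K$, the $(K+1)$th eigenvalue of $\hat\Sigma$ is at most $\|\Sigma'\|_\op\le1+3\eta$. Since $\Sigma'\succeq(1-3\eta)I$, we get $\|\Pi^\perp B\Pi^\perp\|_\op\le6\eta$. Therefore
\[
\|(M+QE)\Pi^\perp\|_F^2/n'=\tr(\Pi^\perp B\Pi^\perp)\le6K\eta .
\]
It follows that $\|M\Pi^\perp\|_F^2/n'\le14K\eta$, which proves \eqref{eq:proj}. It also follows that $\|\hat\Sigma_\perp-\Sigma_\perp\|_F\le7K\eta$, where $\Sigma_\perp$ is the compression of $\Sigma$ to $V^\perp$. The matrix $\Sigma-(I_V\oplus\Sigma_\perp)$ has rank at most $2K$ and operator norm at most $4\eta$. The components not covered by \eqref{eq:proj} have total proportion at most $K\sqrt\eta$. Applying \eqref{eq:gauss} to the others gives $\TV(g,g^0\otimes N(0,\hat\Sigma_\perp))\le CK\eta^{1/4}$.

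By \eqref{eq:gauss} again, a fresh projected observation has a law within $C\sqrt K\eta$ of $g^0$. Since $\dim V\le K$, the algorithm of \cite{DK} uses at most $\exp(C\ln^3(K/\varepsilon))$ observations, where $C$ does not depend on $C_0$. For large $C_0$, their joint law is within $0.01$ of that of a sample from $g^0$. Hence $\TV(\hat g,g^0)\le\delta$ with probability at least $0.98$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:marg}}

Suppose that $\TV(f_T,\phi)<\theta$ whenever $|T|\le h$. Then Lemma~\ref{lem:screen} applies with $U=\{1,\dots,d\}$. Since $|H|<h$, we get
\[
\TV(f,\phi)\le C\sqrt{K\eta}+\TV(f_H,\phi)<\varepsilon,
\]
a contradiction. We conclude by \eqref{eq:theta}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}(a)}

\emph{Step 1.} We have $|\Xi|\le(3md)^h$. By Hoeffding's inequality and \eqref{eq:theta}, $N_h^C\ln d$ observations make all the empirical means accurate to within $\theta$, with probability at least $0.99$. If $j\notin S$, then $\chi(\xi)=e^{-\xi_j^2/2}\chi(\xi^{(j)})$ and $\E e^{-(X^j)^2/2}=2^{-1/2}$. Hence $S_0\subset S$.

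If $j\notin S_0$, these two identities hold up to $4\theta$. Setting the entries of $\xi$ to zero one at a time shows that $U=S_0^c$ satisfies the hypotheses of Lemma~\ref{lem:screen}. Let $H^*\subset S$ be the set it provides.

\emph{Step 2.} Condition on the labels of the $K+1$ observations, and pick two with the same label. Their squared difference in coordinate $j$ is $2\sigma_j^2G_j^2$, with $G_j\sim N(0,1)$. With probability at least $0.99$, we have $1/(200s)\le|G_j|\le200s$ for all $j\in S$. Then each $\Gamma_j$, $j\in S$, has a point within $\beta$ of $\ell_j$. All the grids have size at most $L=CK^2\ln(2s)/\beta$, and $L^h\le N_h^C$.

\emph{Step 3.} Given the first two steps, the tests can involve at most $s^{Ch}N_h^C$ frequencies. So $N_h^C$ observations ensure the hypotheses of Lemma~\ref{lem:combine}, with probability at least $0.99$.

\emph{Step 4.} By Lemma~\ref{lem:combine}, some enumerated pair $(H^*,y)$ satisfies $|y_j-\ell_j|\le\eta$ on all of $S_0\cup H^*$. Fix such a pair, which depends only on the first three subsamples, and call its candidate \emph{correct}. The rescaled variances are within $2\eta$ of $1$. By Lemma~\ref{lem:fit} and \eqref{eq:screen}, the correct candidate is within $\delta+CK\eta^{1/4}\le2\delta$ of $f$, with probability at least $0.97$.

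\emph{Step 5.} With probability at least $0.98$, we have $\TV(f,\tilde f)\le\delta'$ and all the simulated relevances are accurate to within $\delta'$. If $j\in\tilde H\setminus S$, then $R_jf=f$, so $\TV(\tilde f,R_j\tilde f)\le2\delta'$ and $j\in D$. Thus $\hat S\subset S$. Markov kernels contract total variation, so
\[
\TV(f,\hat f)\le\delta'+\sum_{j\in D}\TV(\tilde f,R_j\tilde f)\le(4h+1)\delta'\le\varepsilon .
\]
If $j\notin\hat S$, then $R_j\hat f=\hat f$, and hence $\TV(f,R_jf)\le2\varepsilon$. The failure probabilities add up to at most $0.08$.

\emph{Cost.} Step~1 takes $d^hN_h^C\ln d$ operations. Step~3 takes $(sL)^{Ch}N_h^C$ operations. There are at most $d^{h-1}(sL)^{Ch}$ candidates. They share one subsample, and each costs $(s/\eta)^C$ operations. The tournament is nearly linear in their number, and each draw or evaluation costs at most $d(s/\eta)^C$. These counts give the announced bounds.\qed

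\subsection{Proof of Theorem~\ref{thm:upper}(b)}

A Gaussian mixture with a common covariance is \emph{$\Delta$-separated} if its means are at mutual Mahalanobis distance at least $\Delta$. Its \emph{rule} sends $x$ to the index of the nearest mean in this distance.

\begin{Lemma}\label{lem:cells}
Let $\alpha\le1/10$. Let $g$ be a $C\sqrt{\ln(K/\alpha)}$-separated mixture of at most $K$ Gaussians, with rule $c$. Then $c$ has error probability at most $\alpha$. Moreover, let $g'$ be any finite Gaussian mixture with a common covariance $\Sigma'$, such that $\TV(g,g')\le\alpha$. Then there is a map $l\mapsto k(l)$ such that an observation $X$ from $g'$, with label $l$, satisfies $c(X)=k(l)$ with probability at least $1-10K^2\alpha$.
\end{Lemma}

\begin{proof}
We may assume that $g$ has identity covariance and at least two components. Let $A_k=\{c=k\}$ and $\psi_k(x)=\min(1,\mathrm{dist}(x,A_k^c))$, and let $Z=\{\max_k\psi_k<1\}$. If $\Delta$ is the separation, component $k$ gives mass at most $Ke^{-(\Delta/2-1)^2/2}\le\alpha$ to $A_k^c\cup Z$. This proves the first claim, and also $g'(Z)\le2\alpha$.

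In any unit direction, the projection of $g$ gives mass at least $0.68$ to a union of $K$ intervals of length $2$. The projection of $g'$ gives this union mass at least $0.58$, which forces $\|\Sigma'\|_\op\le4K^2$.

Let $X,X'$ be independent draws from a component $P_l$ of $g'$. We have $\sum_k|\nabla\psi_k|^2\le\mathbf 1_Z$ almost everywhere. If $X,X'\notin Z$ and $c(X)\ne c(X')$, then $\sum_k(\psi_k(X)-\psi_k(X'))^2=2$. The Gaussian Poincar\'e inequality therefore gives
\[
\mathbb P\big(c(X)\ne c(X')\big)\le2P_l(Z)+\sum_k\mathrm{Var}\,\psi_k(X)\le(2+4K^2)P_l(Z).
\]
If $k(l)$ is the most likely value of $c(X)$, the left side bounds $\mathbb P(c(X)\ne k(l))$. It remains to average over $l$.
\end{proof}

Run Steps 1--4 with $\varepsilon$ replaced by a large constant power of $\varepsilon/K$. This changes only the constants in the cost. Let $\Delta=\sqrt{C\ln(K/\varepsilon)}$ be the assumed separation, with $C$ large enough for every use of Lemma~\ref{lem:cells} below.

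\emph{Reducing the correct candidate to $K$ components.} Write $\hat g=\sum_lw_lN(a_l,I_V)$. Let $g^1$ be the renormalized mixture of the components of $g^0$ with $p_k\ge\sqrt\eta$, and call their means $b_k$. By \eqref{eq:screen} and \eqref{eq:proj}, $g^1$ is $\Delta/2$-separated. Also $\TV(\hat g,g^1)\le2\delta$. For $X\sim N(a,I_V)$,
\[
\E e^{-|X-b|^2/(2K)}=\lambda\,e^{-|a-b|^2/(2K+2)},\qquad\lambda=(1+1/K)^{-\dim V/2}\ge e^{-1/2}.
\]
So the function $\max_ke^{-|x-b_k|^2/(2K)}$ has mean at least $\lambda$ under $g^1$, and at least $\lambda-2\delta$ under $\hat g$. By Lemma~\ref{lem:cells}, its mean under $\hat g$ is at most $\lambda\sum_lw_le^{-|a_l-b_{k(l)}|^2/(2K+2)}+20K^2\delta$. Hence
\[
\sum_lw_l\min\big(1,|a_l-b_{k(l)}|^2\big)\le CK^3\delta=:\zeta^4 .
\]
Apart from a total weight $\zeta^2$, every $a_l$ is thus within $\zeta$ of some $b_k$.

Call $a_l$ \emph{heavy} if the means within $2\zeta$ of it have total weight greater than $\zeta^2$. Choose a maximal set of heavy means at mutual distance at least $1$, and move each $a_l$ to the nearest chosen mean. A heavy mean is within $3\zeta$ of some $b_k$. So at most $K$ means are chosen, and they are $\Delta/3$-separated. Apart from a total weight $(K+1)\zeta^2$, each mean is heavy and moves by at most $6\zeta$. The density changes by at most $CK\zeta$ in total variation.

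\emph{Selection.} Apply this merging to every candidate. Keep the results that are $\Delta/3$-separated and have at most $K$ components, and run the tournament. The winner $f'$ satisfies $\TV(f,f')\le\alpha:=CK\zeta$. We output its rule $c'$.

Let $c$ be the rule of $f$, and let $X\sim f$ have label $Y$. Apply Lemma~\ref{lem:cells} to $(f,f')$ and to $(f',f)$, and transfer events between $f'$ and $f$ at a cost $\alpha$. This gives maps $k(\cdot)$ and $l(\cdot)$ such that, with probability at least $1-25K^2\alpha$,
\[
Y=c(X)=k(c'(X))\qquad\text{and}\qquad c'(X)=l(Y).
\]
The map $l$ is injective on $\{i:k(l(i))=i\}$, and its restriction to this set extends to a permutation. Up to this permutation, the error of $c'$ is at most $25K^2\alpha\le CK^4\delta^{1/4}\le\varepsilon$.\qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:free}}\label{sec:lower}

\subsection{Some preliminary tools}

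The next two lemmas are versions of standard arguments; see \cite{WY} and \cite{BFJ}.

\begin{Lemma}\label{lem:quad}
Let $\sigma\le1$ and $\alpha\le1/2$. Let $\rho$ be a law on $\R$ with $\rho(|x|>r)\le3e^{-r^2/2}$ for all $r>0$. There is a law $\gamma$ with at most $C\sigma^{-2}\ln(1/\alpha)$ atoms and the same second moment as $\rho$, such that $\TV(\rho*N(0,\sigma^2),\gamma*N(0,\sigma^2))\le\alpha$.
\end{Lemma}

\begin{proof}
Put $r^2=2\ln(6/\alpha)$ and $k=\lceil e^2r^2/\sigma^2\rceil$. By Carath\'eodory's theorem, some law $\gamma$ with at most $k+3$ atoms gives the same integrals as $\rho$ to $x^2$ and to $x^i\mathbf 1_{|x|\le r}$, $0\le i\le k$. The parts outside $[-r,r]$ contribute at most $\alpha/2$ to the distance. For the parts inside, expand the ratio to the $N(0,\sigma^2)$ density in Hermite polynomials. The terms of degree at most $k$ cancel. By the Cauchy--Schwarz inequality, the contribution is at most
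\[
\Big(\sum_{i>k}\frac{(r/\sigma)^{2i}}{i!}\Big)^{1/2}\le\Big(\sum_{i>k}e^{-i}\Big)^{1/2}\le\frac\alpha2.\qedhere
\]
\end{proof}

For a density $g$ on $\R^h$ and $|T|=h$, put $g^T(x)=g(x_T)\phi(x_{T^c})$.

\begin{Lemma}\label{lem:sq}
Let $g,\tilde g$ be densities on $\R^h$ with $\TV(g,\tilde g)\le t/4$. Assume that all marginals of $\tilde g$ of order $h-1$ equal $\phi$, and that $\int(\tilde g-\phi)^2/\phi\le B$. Then detecting $(g^T)$ with tolerance $t$ requires at least $t^2\binom dh/(12B)$ queries.
\end{Lemma}

\begin{proof}
The functions $\tilde g^T/\phi-1$ are orthogonal in $L^2(\phi)$, as one sees by integrating over a variable of $T\setminus T'$. By Bessel's inequality, a query $q$ satisfies $|\E_{\tilde g^T}q-\E_\phi q|>t/2$ for at most $4B/t^2$ sets $T$. For every other $T$, the answer $\E_\phi q$ is valid under $g^T$.

Give these answers to an algorithm that makes $Q$ queries, and let $T$ be uniform. The probability that some answer is invalid under $g^T$ is at most $4BQ/(t^2\binom dh)$. The algorithm decides $\phi$ with probability at least $2/3$ on this run. On valid runs under $g^T$, it may do so with probability at most $1/3$. Hence $4BQ/(t^2\binom dh)\ge1/3$.
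\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\sigma=1/(10h)$ and $\alpha=t/(20h)$. Below, $G,G'$ and their indexed copies are independent standard Gaussians. Apply Lemma~\ref{lem:quad} to the law of $\sqrt{1-\sigma^2}\,|G|$, and call the result $\gamma_+$. A \emph{symbol} is a pair $z=(b,v)$, where $b$ is a uniform sign and $v\sim\gamma_+$ is independent of $b$. The law $\gamma$ of a symbol has $M\le Ch^2\ln(h/t)$ atoms. The variable $b(v+\sigma G)$ has mean $0$ and variance $1$, and its density $\psi$ satisfies $\TV(\psi,\phi)\le\alpha$.

Consider the laws of $(z_1,\dots,z_h)$ that are supported on $\{b_1\cdots b_h=1\}$ and have all marginals of order $h-1$ equal to $\gamma^{\otimes(h-1)}$. One of them is $\gamma^{\otimes h}$ conditioned on $b_1\cdots b_h=1$. They form a polytope defined by nonnegativity and by $hM^{h-1}$ linear equations. A vertex $\pi$ therefore has at most $hM^{h-1}\le(2M)^{h-1}\le K$ atoms. Let $g$ be the density of $(b_j(v_j+\sigma G_j))_{j\le h}$ under $\pi$, and put $f^T=g^T\in\cG(K,h)$. The marginals of $g$ of order $h-1$ are $\psi^{\otimes(h-1)}$, which proves (b).

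The sign of coordinate $j$ differs from $b_j$ with probability at most
\[
\alpha+\mathbb P\big(\sqrt{1-\sigma^2}\,|G|+\sigma G'<0\big)\le\alpha+\frac\sigma2\le\frac1{10h}.
\]
So the product of the $h$ signs is positive with probability at least $0.9$. This probability is $1/2$ under $\phi$, and also after any one coordinate is replaced by noise. This proves (a).

A maximal coupling provides a Markov kernel that maps $\psi$ to $\phi$ and moves a draw from $\psi$ with probability at most $\alpha$. Apply it independently to each coordinate of $g$, and call the result $\tilde g$. Then $\TV(g,\tilde g)\le h\alpha\le t/4$, and the marginals of $\tilde g$ of order $h-1$ equal $\phi$. One and the same kernel maps $\pi$ to $\tilde g$ and $\gamma^{\otimes h}$ to $\phi$. Since $\pi(z)\le\gamma(z_1)\cdots\gamma(z_{h-1})$, the data processing inequality gives
\[
\int\frac{\tilde g^2}{\phi}\le\sum_z\frac{\pi(z)^2}{\gamma^{\otimes h}(z)}\le\sum_z\frac{\pi(z)}{\gamma(z_h)}=M\le K .
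\]
Lemma~\ref{lem:sq} now proves (c).\qed

\subsection{A reduction from sparse parities}\label{sec:parity}

Consider the problem of distinguishing, from $n$ draws, the uniform law on $\{-1,1\}^d$ from the law $2^{-d}(1+\frac12\prod_{j\in T}b_j)$, where $T$ is unknown and $|T|=h$. It contains the detection of sparse parities with noise rate $1/4$, for which the known algorithms take time $d^{\Omega(h)}$ \cite{Val}.

Replace each sign $b_j$ by $b_j(\sqrt{1-\sigma^2}\,|G_j|+\sigma G_j')$. The uniform law becomes exactly $\phi$. Repeat the construction above with $\alpha=1/(20hn)$ and $\pi(z)=\gamma^{\otimes h}(z)(1+\frac12b_1\cdots b_h)$. This gives a member of $\cG(M^h,h)$ at distance at least $1/5$ from $\phi$, and within $h\alpha=1/(20n)$ of the image of the second law. Hence, for $K\ge(Ch^2\ln(hn))^h$, any algorithm that detects such members of $\cG(K,h)$ from $n$ observations also detects the parity. The reduction costs $O(nd)$ operations and loses $1/20$ in success probability.

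\subsection{Proof of Theorem~\ref{thm:free}}

Let $a_\pm=N(\pm1,1/2)$ and $\bar a=(a_++a_-)/2$. The density of $N(\pm1,1/4)$ is at most $\sqrt3\,e<5$ times that of $N(0,3/4)$. Convolving with $N(0,1/4)$, we get
\[
\phi=\tfrac15\bar a+\tfrac45\varrho,\qquad\varrho=\rho*N(0,1/4),
\]
where $\rho\le\frac54N(0,3/4)$ is a probability law. Define $\tilde g=\phi^{\otimes h}+10^{-h}(a_+-a_-)^{\otimes h}$. Expanding $\phi^{\otimes h}$ one coordinate at a time shows that
\[
\tilde g=5^{-h}2^{1-h}\sum_{b_1\cdots b_h=1}\ \bigotimes_ja_{b_j}+\sum_{i=1}^h4\cdot5^{-i}\ \bar a^{\otimes(i-1)}\otimes\varrho\otimes\phi^{\otimes(h-i)} .
\]
Thus $\tilde g$ is a density, and its marginals of order $h-1$ are standard Gaussian. Also $|\tilde g-\phi|\le\phi$, and
\[
\TV(\tilde g,\phi)=\tfrac12\big(\TV(a_+,a_-)/5\big)^h\ge\tfrac12\,6^{-h},
\]
because $\TV(a_+,a_-)>0.84$.

By Lemma~\ref{lem:quad} with $\alpha=6^{-h}t/4$, we can replace $\varrho$ by a mixture of $M\le C(h+\ln(1/t))$ Gaussians. This turns $\tilde g$ into a mixture $g$ of at most $2^h(M+1)$ Gaussians with diagonal covariances, with $\TV(g,\tilde g)\le\alpha$. Then $\TV(g,\phi)\ge6^{-h}/4$, and Lemma~\ref{lem:sq} applies with $B=1$.\qed

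\end{document}
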